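# THE EXACT ERROR OF THE BOOTSTRAP FOR THE TWO DIMENSIONAL SPATIAL MEDIAN AND OTHER NONSMOOTH CONVEX M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error of Efron's bootstrap, uniformly over convex sets, for M-estimators in $\mathbb R^d$ with a convex Lipschitz loss. Under conditions on the mean and the local second moments of the subgradient, and when the Bahadur-Kiefer remainder is of larger order than $n^{-1/2}$, the bootstrap error has exactly the order of that remainder. Their joint limit law is found. For the two dimensional spatial median of a bounded density, positive and Dini continuous at the median, the order is $(\log n/n)^{1/2}$, and the almost sure limit set is also obtained. This logarithm cannot be avoided: we compute the local asymptotic minimax risk for estimating the distribution of that median. The bootstrap attains it, constant included, over Dini continuous densities. Hölder smoothness of order $\beta$ lowers the optimal error only by the factor $(1+\beta)^{-1/2}$.

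*Key words and phrases*: Bahadur-Kiefer representations, bootstrap, spatial medians, regression quantiles, local asymptotic minimax risk.

## 1. The Bahadur-Kiefer rate and the error of the bootstrap

This paper is about what the rate in a Bahadur-Kiefer representation means for inference. Let $X,X_1,X_2,\dots$ be i.i.d.r.v.'s with values in a measurable space $S$. Let $\rho:S\times\mathbb R^d\to\mathbb R$ be measurable, and convex in its second argument. Let $\hat\theta_n$ be any statistic which satisfies

$$(1.1)\qquad \sum_{j=1}^n\rho(X_j,\hat\theta_n)=\inf_{\theta\in\mathbb R^d}\sum_{j=1}^n\rho(X_j,\theta)$$

whenever the infimum is attained. The leading examples are the spatial median of Haldane (1948), where $\rho(x,\theta)=|x-\theta|$, and the regression quantiles of Koenker and Bassett (1978). Let $h(x,\theta)$ be a jointly measurable subgradient of $\rho(x,\cdot)$ at $\theta$, and put $H(\theta)=E[h(X,\theta)]$ and $H_n(\theta)=n^{-1}\sum_{j}h(X_j,\theta)$. If $H$ vanishes at $\theta_0$ and has derivative $V$ there, the Bahadur-Kiefer remainder is

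$$(1.2)\qquad R_n=n^{1/2}\big(V(\hat\theta_n-\theta_0)+H_n(\theta_0)\big).$$

For the median of a regular density, the order of $R_n$ in probability depends on the dimension. It is $n^{-1/4}$ if $d=1$ (Bahadur (1966), Kiefer (1967)) and $n^{-1/2}$ if $d\ge3$ (Arcones and Mason (1997)). Arcones (1998) proved that it is $(\log n/n)^{1/2}$ if $d=2$.

Let $G_n$ be the law of $n^{1/2}(\hat\theta_n-\theta_0)$. The bootstrap of Efron (1979) estimates it by $G_n^*$, the conditional law of $n^{1/2}(\theta_n^*-\hat\theta_n)$, where $\theta_n^*$ is computed as in (1.1) from $n$ draws with replacement from the sample. We regard $G_n^*-G_n$ as an element of $l_\infty(\mathcal A)$, where $\mathcal A$ is the class of convex Borel sets of $\mathbb R^d$, and we write $\|\cdot\|_{\mathcal A}$ for the norm.

For one dimensional quantiles, Singh (1981) found the almost sure rate $n^{-1/4}(\log\log n)^{1/2}$ of this error. Falk and Reiss (1989) found its limit law, and showed that smoothing improves the rate. De Angelis *et al.* (1993) obtained the rate $n^{-1/4}$ for the residual bootstrap in $L_1$ regression, again with an improvement by smoothing. For general nonsmooth M-estimators the bootstrap is known to be consistent (Arcones and Giné (1992), Bose and Chatterjee (2003)), but we know of no exact result on its error.

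Such a result does not follow from (1.2), because $R_n$ and its bootstrap version are as large as the quantity to be computed. When $d=1$ this difficulty is avoided by expressing $\{\hat\theta_n\le t\}$ through a sum of independent r.v.'s, a device which has no analogue for $d\geq2$. The normal approximations of Portnoy (2012) and Shao and Zhang (2022) require, respectively, smooth error densities and a score which is Lipschitz in $\theta$. When a median is bootstrapped, the population is discrete and the score is discontinuous.

We need some notation. For a convex function $v$, let $\partial v(t)$ be its set of subgradients at $t$, and let $\omega(v,t,r)$ be the diameter of $\bigcup_{|s-t|\le r}\partial v(s)$. Let $\Sigma=\operatorname{Cov}h(X,\theta_0)$. Let $\Phi$ be the law $N(0,V^{-1}\Sigma V^{-1})$ and $\varphi$ its density. For a Borel vector field $z$ of polynomial growth, put

$$(1.3)\qquad \mathcal Lz(A)=\int_{\operatorname{bd}A}\varphi(t)\,\nu(t)'V^{-1}z(t)\,d\sigma(t),\qquad A\in\mathcal A,$$

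where $\nu$ is the outer unit normal and $\sigma$ is surface measure. We set $\mathcal Lz(A)=0$ if $A$ has no interior. Nonmeasurable quantities are handled by outer expectations, as in van der Vaart and Wellner (1996). Our first result is the following.

**THEOREM 1.1.** *Let $n^{-1/2}\le r_n\le n^{-1/4}$. Suppose that there are positive constants $K,\alpha,\delta_0$ such that:*

(i) *$\rho(x,\cdot)$ is Lipschitz with constant $K$ for each $x$.*

(ii) *$H$ is Lipschitz in a neighborhood of $\theta_0$, $H(\theta)=V(\theta-\theta_0)+O(|\theta-\theta_0|^2)$, and $V$ and $\Sigma$ are symmetric and positive definite.*

(iii) *$E[\omega(\rho(X,\cdot),\theta,\lambda n^{-1/2})^2]\le K\lambda^\alpha r_n^2$ for $|\theta-\theta_0|\le\delta_0$, $0<\lambda\le1$ and all large $n$.*

*Then,*

(a) *$\|G_n^*-G_n\|_{\mathcal A}=O_P(r_n)$.*

(b) *Suppose also that $n^{1/2}r_n\to\infty$, and that*

$$(1.4)\qquad \lim_{n\to\infty} r_n^{-2}E\big[(h(X,\theta_0+n^{-1/2}s)-h(X,\theta_0))(h(X,\theta_0+n^{-1/2}t)-h(X,\theta_0))'\big]$$

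*exists for all $s,t$. Then there is a continuous mean zero Gaussian field $Z$ with this covariance, and*

$$r_n^{-1}(G_n^*-G_n,\ R_n)\overset{d}{\to}\big(\mathcal L(Z(\tau+\cdot)-Z(\tau)),\ -Z(\tau)\big)\quad\text{in } l_\infty(\mathcal A)\times\mathbb R^d,$$

*where $\tau$ has law $\Phi$ and is independent of $Z$.*

(c) *If, in* (b), *the covariance* (1.4) *is not identically zero, then the limit in distribution of $r_n^{-1}\|G_n^*-G_n\|_{\mathcal A}$ is positive with probability one.*

Thus, in the setting of (b), the bootstrap converges at exactly the Bahadur-Kiefer rate as soon as the Bahadur-Kiefer limit is nontrivial. By Lemma 2.1(a) below, (i) and (ii) imply (iii) with $r_n=n^{-1/4}$ and $\alpha=1$. So these two conditions alone give an error $O_P(n^{-1/4})$.

For the regression quantile of order $\gamma\in(0,1)$, we have $X=(U,Y)$ and $h(X,\theta)=U(I_{Y\le U'\theta}-\gamma)$. Suppose that $U$ is bounded, and that given $U$ the error $Y-U'\theta_0$ has $\gamma$-quantile zero and a density $f(\cdot|U)$ which is bounded and Lipschitz uniformly in $U$. Suppose also that $V=E[f(0|U)UU']$ is nonsingular. Then the whole theorem applies with $r_n=n^{-1/4}$, and (1.4) equals

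$$2^{-1}E\big[f(0|U)UU'(|U's|+|U't|-|U'(s-t)|)\big].$$

For $U=1$ we recover the Brownian limit of Falk and Reiss (1989).

For the spatial median, $h(x,\theta)=u(\theta-x)$, where $u(x)=x/|x|$ and $u(0)=0$. The derivative of $u$ is $k(x)=|x|^{-1}(I-u(x)u(x)')$, and $V=E[k(X-\theta_0)]$ for $d\geq 2$. If $d\ge3$ and $X$ has a bounded density, Lemma 2.1 in Arcones (1998) gives (ii) and (iii) with $r_n=n^{-1/2}$. The bootstrap error is then $O_P(n^{-1/2})$.

In the plane the limit field is linear. For a symmetric matrix $D$, identified with the field $t\mapsto Dt$, the divergence theorem gives

$$\mathcal LD(A)=\int_A\big(\operatorname{tr}(V^{-1}D)-t'V\Sigma^{-1}Dt\big)\varphi(t)\,dt .$$

**THEOREM 1.2.** *Let $\hat\theta_n$ be the spatial median in $\mathbb R^2$. Suppose that $X$ has a bounded density $f$ with spatial median $\theta_0$, that $f(\theta_0)>0$, and that*

$$(1.5)\qquad \int_0^1\sup_{|x-\theta_0|\le r}|f(x)-f(\theta_0)|\,\frac{dr}r<\infty .$$

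*For $x\in\mathbb R^3$, put*

$$D(x)=\Big(\frac{\pi f(\theta_0)}8\Big)^{1/2}\begin{pmatrix}2^{1/2}x_1+x_2&x_3\\x_3&2^{1/2}x_1-x_2\end{pmatrix}.$$

*Then $\mathcal LD(x)\ne0$ for $x\ne0$, and:*

(a) *Almost surely, the sequence $\{n^{1/2}(2\log n\log\log n)^{-1/2}(G_n^*-G_n)\}$ is relatively compact in $l_\infty(\mathcal A)$, with limit set $\{\mathcal LD(x):|x|\le1\}$.*

(b) *$(n/\log n)^{1/2}(G_n^*-G_n)\overset d\to\mathcal LD(N)$ in $l_\infty(\mathcal A)$, where $N$ is standard normal in $\mathbb R^3$.*

The matrix $D(N)$ has the law of the random matrix, scalar factor included, in Theorem 1.1(b) of Arcones (1998). (Taking $\lambda=n^{1/2}$ in Lemma 2.4 of that paper shows that this matrix goes with the norming $(\log n)^{-1/2}$, rather than with the $(2\log n)^{-1/2}$ printed there.)

The one dimensional results suggest that smoothing should remove the logarithm. Our last theorem shows that no method does so over any Hölder class. For $\beta>0$, let $\|\cdot\|_\beta$ be the usual Hölder norm on $\mathbb R^2$. It bounds the derivatives of order at most $l$, where $l$ is the largest integer less than $\beta$, and the Hölder constants of exponent $\beta-l$ of those of order $l$. For $\beta=0$ we use the Dini norm

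$$\|p\|_0=\sup|p|+\int_0^1\sup_{|x-y|\le r}|p(x)-p(y)|\,\frac{dr}r .$$

Write $G_{n,p}$ for $G_n$ when the observations have density $p$. An estimator $\hat G_n$ is any family of statistics $\hat G_n(A)$, $A\in\mathcal A$.

**THEOREM 1.3.** *Let $\hat\theta_n$ be the spatial median in $\mathbb R^2$. Let $\beta\ge0$, and let $f$ be a density with $\|f\|_\beta<\infty$ which is positive at its spatial median. Let $\ell:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. For a sequence of estimators $\hat G=\{\hat G_n\}$, put*

$$\mathcal R_\beta(\hat G)=\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{\|p-f\|_\beta\le\delta}E_p\Big[\ell\big((n/\log n)^{1/2}\|\hat G_n-G_{n,p}\|_{\mathcal A}\big)\Big],$$

*the supremum being over densities. Then,*

(a) *$\mathcal R_\beta(\hat G)\ge E[\ell((1+\beta)^{-1/2}\|\mathcal LD(N)\|_{\mathcal A})]$ for every $\hat G$.*

(b) *The bootstrap has $\mathcal R_\beta(G^*)=E[\ell(\|\mathcal LD(N)\|_{\mathcal A})]$. In particular, it attains the bound in* (a) *when $\beta=0$.*

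(c) *When $\beta>0$, the bound in* (a) *is attained by a normal law whose covariance is estimated with a bandwidth depending on $\beta$.*

All these results concern the unstudentized estimator in a fixed dimension. When $r_n=n^{-1/2}$ we prove only an upper bound.

## 2. Proof of Theorem 1.1

Throughout, $\epsilon=n^{-1/2}$, $L=\log n$, $B(t,r)$ is a closed ball, and $C$ is a constant which may change from line to line. We write $\varphi_\Sigma$ for the density of $N(0,\Sigma)$. For a convex $v:\mathbb R^d\to\mathbb R$, let $T_v(y)$ be a minimizer of $v(t)-y't$, with $T_v(y)=\infty$ if there is none. We use the following standard facts (see Rockafellar (1970), Sections 23–25, and Schneider (2014)).

(F1) For almost every $y$ there is at most one minimizer. If $v$ is smooth and $Y$ has density $p$, then $T_v(Y)$ has density $p(\nabla v)\det\nabla^2v$ on $\mathbb R^d$, by the area formula.

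(F2) If $(x-y)'t>0$ whenever $|t|=R$ and $x\in\partial v(t)$, then $v(t)-y't$ has minimizers, and all of them satisfy $|t|<R$.

(F3) Let $a$ and $b$ be continuous. If at every $t$ some $y\in\partial v(t)$ satisfies $|y-a(t)|\le b(t)$, then every $y\in\partial v(t)$ does. Indeed, $\partial v(t)$ is the convex hull of the limits of nearby gradients.

(F4) If $A$ is convex and $B$ is a unit ball, then $\sigma(B\cap\operatorname{bd}A)\le C$, and $\{t\in B:\operatorname{dist}(t,\operatorname{bd}A)\le s\}$ has volume at most $Cs$. Here $C$ depends only on $d$.

Our main tool says that the noise in a random convex criterion can be replaced by a Gaussian linear function at a cost of order $n^{-1/2}$. The mean criterion need not be differentiable, so the result applies to an empirical distribution.

**THEOREM 2.1.** *Let $g,g_1,\dots,g_n$ be i.i.d. random convex functions on $\mathbb R^d$, vanishing at $0$ and Lipschitz with constant $K$. Let $\psi(t)\in\partial g(t)$ be measurable. Put $F=\epsilon\sum_jg_j$, $m=E[F]$ and $\Sigma=\operatorname{Cov}\psi(0)$. Suppose that $\Sigma\ge K^{-1}I$ and that, for some $\Lambda\ge1$,*

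$$(2.1)\qquad \omega(m,t,\epsilon)\le\Lambda\epsilon\quad\text{and}\quad y't\ge K^{-1}|t|^2-K,\qquad\text{for } |t|\le2L,\ y\in\partial m(t).$$

*Let $T$ be any r.v. which minimizes $F$ whenever $F$ has a minimum, and let $W\sim N(0,\Sigma)$. Then*

$$\sup_{A\in\mathcal A}|\Pr\{T\in A\}-\Pr\{T_m(W)\in A\}|\le C\Lambda^{2d+3}\epsilon,$$

*where $C$ depends only on $d$ and $K$.*

The proof starts from a Jacobian formula for the density of a minimizer, of the kind used by Skovgaard (1990) for smooth criteria. Portnoy (2012) likewise combined an exact density with a small independent perturbation. In the bootstrap setting, $T_m(W)$ is a Gaussian version of the resampling scheme of Parzen *et al.* (1994).

Let $\mathcal D$ be the mixed discriminant, that is, the symmetric $d$-linear form with $\mathcal D(M,\dots,M)=\det M$. It is nonnegative on positive semidefinite matrices, since $\mathcal D(x_1x_1',\dots,x_dx_d')=\det(x_1,\dots,x_d)^2/d!$. Part (b) of the next lemma is a real version of the inequality of Chern *et al.* (1969).

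**LEMMA 2.1.** (a) *A random convex function $g$ with finite mean satisfies $E[\omega(g,t,r)]\le C\omega(E[g],t,2d^{1/2}r)$.*

(b) *If $v_1,\dots,v_d$ are smooth and convex, then*

$$\int_{B(t,1)}\mathcal D(\nabla^2v_1,\dots,\nabla^2v_d)\le C\prod_{i=1}^d\omega(v_i,t,1).$$

PROOF. (a) Put $R=2d^{1/2}r$ and $S(g)=\sum_i(g(t+Re_i)+g(t-Re_i)-2g(t))$, where the $e_i$ are the coordinate vectors. We claim that $\omega(g,t,r)\le2S(g)/r$. Neither side changes if an affine function is subtracted from $g$, so we may assume $g\ge g(t)=0$. Then $0\le g\le S(g)$ on the convex hull of the points $t\pm Re_i$, which contains $B(t,2r)$. Every subgradient on $B(t,r)$ therefore has norm at most $S(g)/r$, and the claim follows. Finally, $E[S(g)]=S(E[g])\le dR\,\omega(E[g],t,R)$.

(b) If some $\omega(v_i,t,1)$ is zero, so is the integral. Otherwise, by homogeneity, assume that all of them equal one. The integrand is at most $\det\nabla^2(\sum_iv_i)$. The integral of the latter is the volume of the image of $B(t,1)$ under $\nabla\sum_iv_i$, and this image has diameter at most $d$. □

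**LEMMA 2.2.** *There is a density $q$ with all moments finite, depending only on $d$ and $K$, with the following property. Let $Y,Y_1,Y_2,\dots$ be i.i.d. with $|Y|\le K$, mean $\mu$ and covariance $\Sigma_1\ge(2K)^{-1}I$. Let $0\le l\le2d+3<n$, $y\in\mathbb R^d$, $S=y+\sum_{j\le n-l}Y_j$ and $x=n^{1/2}\mu+\epsilon y$. Then*

$$(2.2)\qquad |n^{d/2}E[q(S)]-\varphi_{\Sigma_1}(x)|\le C\epsilon(1+|x|)^{-d-2}.$$

*If $|y|\le(2d+3)K$ and $R\ge1$, then also*

$$(2.3)\qquad \Pr\{|S|\le R\}\le CR^{2d+2}\epsilon^d(1+n^{1/2}|\mu|)^{-d-2}.$$

PROOF. Let $\chi$ be the characteristic function of $\mu-Y$. For a small $a\in(0,1)$, depending only on $d$ and $K$, and for $|\epsilon s|\le a$, we can write $\chi(\epsilon s)^n=\exp(-s'\Sigma_1s/2+e(s))$. By Taylor's formula, $|e(s)|\le s'\Sigma_1s/4$, and $e$ and its derivatives up to order $d+2$ are bounded by $C\epsilon(1+|s|)^3$.

Take a smooth, even, nonnegative and nonzero function supported in $B(0,a/2)$, and let $q$ be proportional to the square of its Fourier transform. Then $q$ is bounded below on $B(0,1)$, and its characteristic function $\hat q$ is smooth and supported in $B(0,a)$.

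As a function of $x$, $n^{d/2}E[q(S)]$ is a density with characteristic function $b(\epsilon s)\chi(\epsilon s)^n$, where $b(s)=\hat q(s)e^{ils'\mu}\chi(s)^{-l}$. The function $b$ has bounded derivatives, vanishes outside $B(0,a)$, and $b(0)=1$. Hence $b(\epsilon s)\chi(\epsilon s)^n-\exp(-s'\Sigma_1s/2)$ and its derivatives up to order $d+2$ are bounded on $\mathbb R^d$ by $C\epsilon\exp(-|s|^2/C)$. Fourier inversion gives (2.2).

For (2.3), cover $B(0,R)$ by $CR^d$ unit balls with centers $w\in B(0,R)$, and apply (2.2) with $y-w$ in place of $y$. For each of the resulting points $x$ we have $1+n^{1/2}|\mu|\le CR(1+|x|)$. □

PROOF OF THEOREM 2.1. We may assume that $n$ is large and that $\Lambda^{2d+3}\epsilon\le1$, so that $\Lambda\epsilon L$ is small. By subdividing segments, (2.1) gives $\omega(m,t,r)\le C\Lambda r$ whenever $r\ge\epsilon$ and $B(t,r)\subset B(0,2L)$. Since $E[g]=\epsilon m$, Lemma 2.1(a) yields

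$$(2.4)\qquad E[\omega(g,t,r)]\le C\Lambda\epsilon r,\qquad \epsilon\le r\le2,\quad |t|\le L.$$

Hence $E|\psi(t)-\psi(0)|\le C\Lambda\epsilon(1+|t|)$. Moreover, $n^{1/2}E[\psi(t)]\in\partial m(t)$. So, for $|t|\le L$, the r.v. $Y=\psi(t)$ satisfies

$$(2.5)\qquad |\operatorname{Cov}Y-\Sigma|\le C\Lambda\epsilon(1+|t|),\qquad 1+|t|\le C(1+n^{1/2}|E[Y]|).$$

In particular, Lemma 2.2 applies to $Y$. Let $\xi$ have density $q$ and be independent of the $g_j$, and let $O=\{t:|t|<L\}$.

*Step 1.* We show that, for every Borel set $A\subset O$,

$$(2.6)\qquad |\Pr\{T_F(\epsilon\xi)\in A\}-\Pr\{T_m(W)\in A\}|\le C\Lambda^{d+1}\epsilon .$$

Convolve $g$, the $g_j$, $F$ and $m$ with a smooth density supported in $B(0,\delta)$, where $\delta\le\epsilon$, and keep the same letters for the moment. Each new gradient at $t$ is an average of old subgradients on $B(t,\delta)$. Therefore (2.4) still holds with $r=1$, (2.5) holds for $Y=\nabla g(t)$, and $\omega(m,t,1)\le C\Lambda$ for $|t|\le L$.

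By (F1), the two r.v.'s in (2.6) have densities

$$p_1=E\Big[n^{d/2}q\Big(\sum_j\nabla g_j\Big)\det\nabla^2F\Big],\qquad p_2=\varphi_\Sigma(\nabla m)\det\nabla^2m .$$

We expand

$$(2.7)\qquad \det\nabla^2F=\epsilon^d\sum_{j_1,\dots,j_d}\mathcal D(\nabla^2g_{j_1},\dots,\nabla^2g_{j_d}).$$

Each term involves at most $d$ of the $g_j$. Given these, by (2.2) and (2.5), the conditional expectation of $n^{d/2}q(\sum_j\nabla g_j(t))$ differs from $\varphi_\Sigma(\nabla m(t))$ by at most $C\Lambda\epsilon(1+|t|)^{-d-1}$. All the terms in (2.7) are nonnegative, so on $O$,

$$(2.8)\qquad \big|p_1-\varphi_\Sigma(\nabla m)E[\det\nabla^2F]\big|\le C\Lambda\epsilon(1+|t|)^{-d-1}E[\det\nabla^2F].$$

Let $B$ be a unit ball centered in $O$. By Lemma 2.1(b), $\int_B\det\nabla^2m\le C\Lambda^d$. By independence and multilinearity, the terms of (2.7) with $d$ distinct indices have total expectation $n^{-d}n(n-1)\cdots(n-d+1)\det\nabla^2m$.

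For $l<d$, there are at most $Cn^l$ terms with exactly $l$ distinct indices. To each of them apply Lemma 2.1(b), bound the repeated factors $\omega$ by $2K$, and use (2.4) for the $l$ remaining factors, which are independent. The total expected integral of these terms over $B$ is at most $C\epsilon^dn^l(\Lambda\epsilon)^l=C\Lambda^l\epsilon^{d-l}$. Thus

$$(2.9)\qquad \int_B\big|E[\det\nabla^2F]-\det\nabla^2m\big|\le C\Lambda^d\epsilon .$$

On $O$ we have $\varphi_\Sigma(\nabla m(t))\le C(1+|t|)^{-d-1}$. Summing (2.8) and (2.9) over a cover of $O$ by unit balls with bounded overlap, we get $\int_O|p_1-p_2|\le C\Lambda^{d+1}\epsilon$.

Now let $\delta\to0$. If convex functions $v_\delta$ converge uniformly to $v$, and $v(t)-y't$ has at most one minimizer, then $T_{v_\delta}(y)\to T_v(y)$ in $\mathbb R^d\cup\{\infty\}$. By (F1) and dominated convergence, the bound persists for continuous test functions bounded by one with compact support in $O$. This proves (2.6) for the original functions, to which we now return.

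*Step 2.* Let $A\subset O$ be convex. Let $E_A$ be the event that $|y|\le\epsilon|\xi|$ for some $t\in\operatorname{bd}A$ and some $y\in\partial F(t)$. We show that

$$(2.10)\qquad \Pr(E_A)\le C\Lambda^{2d+3}\epsilon .$$

Choose a maximal $\epsilon$-separated set $\{t_i\}$ in $\operatorname{bd}A$. By (F4), a unit ball contains at most $C\epsilon^{1-d}$ of these points. Let $\psi_j$ be the subgradient of $g_j$ corresponding to $\psi$, and put

$$S_i=\sum_j\psi_j(t_i),\qquad U_i=1+|\xi|+\sum_j\omega(g_j,t_i,\epsilon).$$

Since $\partial F=\epsilon\sum_j\partial g_j$, the event $E_A$ implies that $|S_i|\le U_i$ for some $i$. The sum in $U_i$ has independent terms in $[0,2K]$, and its mean is at most $C\Lambda$ by (2.4). Hence $E[U_i^{2d+3}]\le C\Lambda^{2d+3}$.

Expand $U_i^{2d+3}$ into nonnegative monomials. Each of them depends on $\xi$ and on at most $2d+3$ of the $g_j$. Conditioning on these variables and using (2.3) and (2.5), we obtain

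$$\Pr\{|S_i|\le U_i\}\le\sum_{a=0}^\infty2^{-a(2d+3)}E\big[U_i^{2d+3}I_{|S_i|\le2^{a+1}}\big]\le C\Lambda^{2d+3}\epsilon^d(1+|t_i|)^{-d-2}.$$

Summation over $i$ gives (2.10).

*Step 3.* Suppose that $E_A$ does not occur. Let $J$ be the set of points $y$ of the segment $[0,\epsilon\xi]$ such that $F(t)-y't$ has a global minimizer in the closure $\bar A$. This set is closed. For $y\in J$, the minimizers form a convex set which meets $\bar A$ and misses $\operatorname{bd}A$, so they all lie in the interior of $A$. The minimum over $\operatorname{bd}A$ is then strictly larger than the minimum over $\bar A$. This remains true for nearby $y$, and an interior local minimum is global. So $J$ is also open, and it is either empty or the whole segment.

Set $T=\infty$ when $F$ has no minimum. We have shown that, outside $E_A$, $T\in A$ if and only if $T_F(\epsilon\xi)\in A$. By (2.6) and (2.10), the asserted bound holds for convex $A\subset O$. By (2.1) and (F2), $\Pr\{T_m(W)\notin O\}\le\Pr\{|W|\ge L/K-K/L\}\le C\epsilon$. Taking $A=O$ gives $\Pr\{T\notin O\}\le C\Lambda^{2d+3}\epsilon$. This removes both the restriction $A\subset O$ and the convention on $T$. □

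Next we expand the law of $T_m(W)$ when $m$ is close to a quadratic function. Let $\mathbb B$ be the space of Borel fields $z$ with

$$\|z\|_w=\sup_t\,(1+|t|)^{-d-2}|z(t)|<\infty .$$

Let $\mathbb B_0$ be the closure in $\mathbb B$ of the smooth fields with compact support. It consists of the continuous fields which are $o(|t|^{d+2})$ at infinity, and translation acts continuously on it. By (F4), $\mathcal L:\mathbb B\to l_\infty(\mathcal A)$ is bounded. In the next two lemmas, $n$ may run through a subsequence.

**LEMMA 2.3.** *Let $\epsilon\le r_n\le n^{-1/4}$, let $\{\eta_n\}$ be bounded, and let $z\in\mathbb B_0$. Let $V_n\to V$ and $\Sigma_n\to\Sigma$, all these matrices being positive definite, and put $\Phi_n=N(0,V_n^{-1}\Sigma_nV_n^{-1})$. Suppose that $m_n$ are convex functions such that*

$$(2.11)\qquad |y-V_nt-r_nz(t)|\le\eta_nr_n(1+|t|)^{d+2}\qquad\text{for all } t \text{ and all } y\in\partial m_n(t).$$

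*Let $P_n$ be the law of $T_{m_n}(W)$, where $W\sim N(0,\Sigma_n)$. Then*

$$\limsup_{n\to\infty} r_n^{-1}\|P_n-\Phi_n-r_n\mathcal Lz\|_{\mathcal A}\le C\limsup_{n\to\infty}\eta_n,$$

*where $C$ depends only on $V$ and $\Sigma$.*

PROOF. Since $\mathcal L$ is bounded and $C$ will not depend on $z$, we may assume that $z$ is smooth with compact support. For large $n$, the map $\Psi_n(t)=t+r_nV_n^{-1}z(t)$ is a diffeomorphism whose inverse has Lipschitz constant at most 2. Put $Y=V_n^{-1}W$, and let $\varphi_n$ be its density. Then $Y_n=\Psi_n^{-1}(Y)$ has density

$$\varphi_n(\Psi_n)\det\nabla\Psi_n=\varphi_n+r_n\operatorname{div}(\varphi V^{-1}z)+o(r_n),$$

where the last term is uniform and vanishes outside the support of $z$. By the divergence theorem, $\Pr\{Y_n\in A\}=\Phi_n(A)+r_n\mathcal Lz(A)+o(r_n)$ uniformly in $A\in\mathcal A$.

The event $|Y|>L$ has probability $o(\epsilon)$. Outside it, (2.11) and (F2) show that $T=T_{m_n}(W)$ satisfies $|T|\le C(1+|Y|)$ for large $n$. Since $W\in\partial m_n(T)$, (2.11) gives

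$$|T-Y_n|\le2|\Psi_n(T)-Y|\le C\eta_nr_n(1+|Y_n|)^{d+2}.$$

If exactly one of $T$ and $Y_n$ lies in $A$, then $\operatorname{dist}(Y_n,\operatorname{bd}A)$ obeys the same bound. The density of $Y_n$ is eventually at most $2\varphi_n$. By (F4), applied on a cover by unit balls, that event has probability at most $C\eta_nr_n$. □

Given a sample, let $\hat\Sigma_n$ be the empirical covariance of the vectors $h(X_j,\theta_0)$, and put

$$F_n(t)=\sum_{j=1}^n\big(\rho(X_j,\theta_0+\epsilon t)-\rho(X_j,\theta_0)\big),\qquad \Lambda_n=1\vee\sup_{|t|\le3L}\epsilon^{-1}\omega(F_n,t,\epsilon),$$

$$\tau_n=n^{1/2}(\hat\theta_n-\theta_0),\qquad W_n=n^{1/2}H_n(\theta_0).$$

**LEMMA 2.4.** *Assume* (i), *and let $r_n,\eta_n,z,V_n,\Sigma_n$ be as in Lemma* 2.3. *Consider a nonrandom sequence of samples such that $|\tau_n|\le L$, the functions $m_n(t)=F_n(\tau_n+t)-F_n(\tau_n)$ satisfy* (2.11), *and*

$$\epsilon\Lambda_n^{2d+3}(1+|\tau_n|)+|\hat\Sigma_n-\Sigma_n|\le\eta_nr_n .$$

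*Then $\limsup r_n^{-1}\|G_n^*-\Phi_n-r_n\mathcal Lz\|_{\mathcal A}\le C\limsup\eta_n$.*

PROOF. Let $X_j^*$ be the resampled observations, and take

$$g_j(t)=n^{1/2}\big(\rho(X_j^*,\hat\theta_n+\epsilon t)-\rho(X_j^*,\hat\theta_n)\big).$$

The function $\epsilon\sum_jg_j$ has conditional mean $m_n$, and $n^{1/2}(\theta_n^*-\hat\theta_n)$ is an admissible $T$ in Theorem 2.1. For large $n$, (2.11) gives $|y-V_nt|\le1$ when $|t|\le2L$ and $y\in\partial m_n(t)$. So (2.1) holds with $\Lambda=\Lambda_n$ and a fixed $K$.

Let $\Sigma_n^*$ be the empirical covariance of the vectors $h(X_j,\hat\theta_n)$. The first inequality in (2.5) does not use the lower bound on the covariance. At $t=-\tau_n$ it gives $|\Sigma_n^*-\hat\Sigma_n|\le C\Lambda_n\epsilon(1+|\tau_n|)$. Hence $|\Sigma_n^*-\Sigma_n|\le C\eta_nr_n$, and Theorem 2.1 applies, with an error at most $C\eta_nr_n$. The total variation distance between $N(0,\Sigma_n^*)$ and $N(0,\Sigma_n)$ is also at most $C\eta_nr_n$. Lemma 2.3 completes the proof. □

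It remains to check these hypotheses for a random sample.

**LEMMA 2.5.** *Assume* (i), *and let $H$ be Lipschitz on a ball $B$ centered at $\theta_0$. Then $\Pr\{\Lambda_n>C\log n\}\le Cn^{-2}$. Fix $c>0$. For those $n$ such that*

$$(2.12)\qquad \sup_{\theta\in B}nE[\omega(\rho(X,\cdot),\theta,2/n)^2]\le n^{-c},$$

*we have $\Pr\{\Lambda_n>C\}\le Cn^{-2}$. The constants depend only on $d$, $K$, $c$, the radius of $B$ and the Lipschitz constant of $H$.*

PROOF. For large $n$, $B(0,3L)$ has an $\epsilon$-net $\{t_i\}$ with at most $n^d$ points. Put $\omega_{ij}=\omega(\rho(X_j,\cdot),\theta_0+\epsilon t_i,2/n)$ and $U_i=\sum_j\omega_{ij}$. Then $\Lambda_n\le1\vee\max_iU_i$, and $E[U_i]\le C$ by Lemma 2.1(a). Since $0\le\omega_{ij}\le2K$, we have for $\lambda>0$

$$E[e^{\lambda U_i}]\le\exp\big(\lambda E[U_i]+\lambda^2e^{2K\lambda}nE[\omega_{i1}^2]\big).$$

Apply Markov's inequality and sum over $i$. Take $\lambda=1$ for the first claim, noting that $nE[\omega_{i1}^2]\le C$. Take $\lambda=c(4K)^{-1}\log n$ for the second. □

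Define

$$Z_n(t)=r_n^{-1}n^{1/2}\big((H_n-H)(\theta_0+\epsilon t)-(H_n-H)(\theta_0)\big).$$

**LEMMA 2.6.** *Under* (i)–(iii), *$\|Z_n\|_w=O_P(1)$. Under the conditions of part* (b), *$(Z_n,W_n)\overset d\to(Z,W)$ in $\mathbb B\times\mathbb R^d$, where $Z\in\mathbb B_0$ a.s. and $W\sim N(0,\Sigma)$ is independent of $Z$.*

PROOF. Put $f_{n,t}=r_n^{-1}(h(\cdot,\theta_0+\epsilon t)-h(\cdot,\theta_0))$. Let $|s|\le\delta_0n^{1/2}/2$. By (iii), each coordinate of the class $\{f_{n,t}-f_{n,s}:|t-s|\le1\}$ has an envelope of $L_2$ norm at most $C$. For $0<\lambda\le1$, it is covered by $C\lambda^{-d}$ brackets of $L_2$ size $C\lambda^{\alpha/2}$. The expected supremum of an empirical process is bounded by a constant times the bracketing entropy integral (van der Vaart (1998), Corollary 19.35). Hence $E[\sup_{|t-s|\le1}|Z_n(t)-Z_n(s)|]\le C$.

Covering by unit balls gives $E[\sup_{|t|\le M}|Z_n(t)|]\le CM^{d}$ for $1\le M\le\delta_0n^{1/2}/2$. For larger $M$ we have $|Z_n|\le4Kn\le CM^2$. Summing over dyadic shells,

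$$(2.13)\qquad E\Big[\sup_{|t|\ge M}(1+|t|)^{-d-2}|Z_n(t)|\Big]\le C/M,\qquad M\ge1 .$$

The first claim follows.

In case (b), $\sup_{x,t}|f_{n,t}(x)|\le2K/r_n=o(n^{1/2})$, which gives Lindeberg's condition. By Lemma 2.1(a) and (ii), $E|f_{n,t}(X)|=O(\epsilon/r_n)\to0$. So the covariance of $Z_n$ tends to (1.4), and its covariance with $W_n$ tends to zero. Together with the bracketing bound and the $L_2$ continuity given by (iii), these are the hypotheses of the central limit theorem for changing classes (van der Vaart (1998), Theorem 19.28). We get joint convergence, uniformly on bounded sets of $t$, to a limit with continuous paths. By (2.13), this extends to $\mathbb B$, and $Z\in\mathbb B_0$. □

PROOF OF PARTS (A) AND (B) OF THEOREM 1.1. Since $H$ is bounded, (ii) gives $|n^{1/2}H(\theta_0+\epsilon t)-Vt|\le C\epsilon|t|^2$ for all $t$. Apply Theorem 2.1 to $F=F_n$ with a constant $\Lambda$. Then apply Lemma 2.3 to $m_n=E[F_n]$, using (F3), with $z=0$ and with $\epsilon$ in place of $r_n$. We get

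$$(2.14)\qquad \|G_n-\Phi\|_{\mathcal A}=O(\epsilon).$$

Put $e_n=r_n^{-1}(\epsilon\Lambda_n^{2d+3}+|\hat\Sigma_n-\Sigma|)$. For large $n$ with $r_n\le\epsilon L^{2d+4}$, condition (iii) with $\lambda=2\epsilon$ implies (2.12) with $c=\alpha/4$. For the other $n$ we use the first claim in Lemma 2.5. In both cases,

$$e_n=O_P(\epsilon/r_n+1/L).$$

Moreover, $\partial F_n(t)$ contains the vector

$$(2.15)\qquad n^{1/2}H_n(\theta_0+\epsilon t)=W_n+Vt+r_nZ_n(t)+O(\epsilon|t|^2).$$

Take any sequence of samples along which $\|Z_n\|_w$, $W_n$ and $e_n$ are bounded. By (F3), $|y-W_n-Vt|\le O(r_n)(1+|t|)^{d+2}$ for all $y\in\partial F_n(t)$. By (F2), for large $n$, $\tau_n$ is bounded and $0\in\partial F_n(\tau_n)$, so $W_n+V\tau_n=O(r_n)$. Subtracting this relation from the one at $\tau_n+t$, we obtain the hypotheses of Lemma 2.4 with $z=0$. Hence $\|G_n^*-\Phi\|_{\mathcal A}=O(r_n)$ along every such sequence. With Lemma 2.6 and (2.14), this proves (a).

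For (b), take any sequence or subsequence of samples along which $(Z_n,W_n,e_n)\to(z,w,0)$ with $z\in\mathbb B_0$. By (2.15) and (F3),

$$|y-W_n-Vt-r_nz(t)|\le o(r_n)(1+|t|)^{d+2},\qquad y\in\partial F_n(t).$$

As before, $\tau_n$ is bounded. Taking $t=\tau_n$ and $y=0$, we see that $\tau_n\to\tau=-V^{-1}w$ and $R_n/r_n=(V\tau_n+W_n)/r_n\to-z(\tau)$. Subtracting again, we obtain the hypotheses of Lemma 2.4 for the field $z(\tau+\cdot)-z(\tau)$, with $\eta_n\to0$. By (2.14),

$$r_n^{-1}(G_n^*-G_n,R_n)\to\Theta(z,w):=\big(\mathcal L(z(\tau+\cdot)-z(\tau)),-z(\tau)\big).$$

The map $\Theta$ is defined on $\mathbb B\times\mathbb R^d$ and is continuous at each point of $\mathbb B_0\times\mathbb R^d$. So $r_n^{-1}(G_n^*-G_n,R_n)-\Theta(Z_n,W_n)\to0$ along all these sequences. Consequently this difference is uniformly small, for large $n$, when $(Z_n,W_n,e_n)$ is close enough to a given compact subset of $\mathbb B_0\times\mathbb R^d\times\{0\}$. By asymptotic tightness it tends to zero in probability. Lemma 2.6 and the continuous mapping theorem give (b). □

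PROOF OF PART (C) OF THEOREM 1.1. We first show that

$$(2.16)\qquad z\in\mathbb B_0,\quad z=\nabla U\quad\text{and}\quad\mathcal Lz=0\qquad\text{imply}\qquad z=0 .$$

The continuous field $\varphi V^{-1}z$ has zero flux through every sphere. So do its mollifications, and therefore its divergence vanishes in the sense of distributions. Test this against $U$ times a smooth cutoff, and let the cutoff tend to one. As $U$ has polynomial growth, we get $\int\varphi\,z'V^{-1}z=0$, which proves (2.16).

Each $Z_n$ is a.e. the gradient of a Lipschitz function. The fields which are curl free in the sense of distributions form a closed subset of $\mathbb B$. Hence $Z$ is a.s. a gradient. By (2.16), the first component of the limit in (b) vanishes only if $Z$ is constant, that is, only if $Z\equiv Z(0)=0$. This event has probability zero unless (1.4) vanishes identically. □

## 3. Proof of Theorem 1.2

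For use in Section 4, we prove part (b) when the $n$-th sample has a density $f_n$ which may depend on $n$. We translate each density so that its spatial median is $0$, and we denote its matrices by $V_n$ and $\Sigma_n$. We assume that

$$(3.1)\qquad \begin{gathered}\sup f_n\ \text{ and the integrals (1.5) for } f_n \text{ are bounded in } n,\\ f_n(0)\to f(0),\qquad V_n\to V,\qquad \Sigma_n\to\Sigma .\end{gathered}$$

The matrices $V$ and $\Sigma$ are positive definite because $X$ has a density. Almost sure statements refer to the case $f_n=f$. The claim $\mathcal LD(x)\neq0$ for $x\ne0$ follows from (2.16).

Let $u^{(2)}$ be the second derivative of $u$. It is odd and homogeneous of degree $-2$. Put

$$\tilde V_n=n^{-1}\sum_{j=1}^nk(X_j)I_{|X_j|>\epsilon},\qquad D_n=\tilde V_n-E[\tilde V_n],$$

$$\zeta_n=\Big|n^{-1}\sum_{j=1}^nu^{(2)}(X_j)I_{|X_j|>\epsilon}\Big|+\sum_{j=1}^n\big(1\wedge|n^{1/2}X_j|^{-3}\big).$$

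We shall use the following consequence of Doob's inequality. If finitely many independent r.v.'s $Y_j$ are bounded by $c$ and have total variance at most $c^2$, then

$$(3.2)\qquad E\Big[\max_n\Big|\sum_{j\le n}(Y_j-E[Y_j])\Big|^4\Big]\le Cc^4 .$$

**LEMMA 3.1.** *Under* (3.1), *$\|G_n-\Phi_n\|_{\mathcal A}=O(\epsilon)$, $\Pr\{\Lambda_n>C\}\le Cn^{-2}$, and*

$$(3.3)\qquad |y-W_n-(V_n+D_n)t|\le C\epsilon(1+\zeta_n)(1+|t|)^3\qquad\text{for all } t\text{ and all } y\in\partial F_n(t).$$

*Moreover, $\zeta_n=O_P(1)$, and $\zeta_n=O((\log n)^{1/3})$ a.s.*

PROOF. For all $x,t\in\mathbb R^2$,

$$(3.4)\qquad \big|u(x+t)-u(x)-I_{|x|>1}\big(k(x)t+2^{-1}u^{(2)}(x)[t,t]\big)\big|\le C(1+|t|)^3(1\wedge|x|^{-3}).$$

This is trivial if $|x|\le1$. If $|x|>1$ and $|t|\le|x|/2$, it is Taylor's formula. In the remaining case each term on the left is at most $C|t|^3/|x|^3$. Put $x=-n^{1/2}X_j$, sum over $j$ and multiply by $\epsilon$. Since $E[\tilde V_n]=V_n+O(\epsilon)$, (F3) gives (3.3).

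As the densities are bounded, $nE[1\wedge|n^{1/2}X|^{-3}]\le C$ and $E[|u^{(2)}(X)|^2I_{|X|>\epsilon}]\le Cn$. As $u^{(2)}$ is odd,

$$(3.5)\qquad \big|E[u^{(2)}(X)I_{|X|>\epsilon}]\big|\le C+C\int_{|x|\le1}|x|^{-2}|f_n(x)-f_n(0)|\,dx\le C .$$

Thus $E[\zeta_n]\le C$. Taking expectations in the expansion (3.4), we also get

$$(3.6)\qquad |n^{1/2}H(\epsilon t)-V_nt|\le C\epsilon(1+|t|)^3 .$$

The elementary inequality $|u(y)-u(x)|\le2|y-x|/|x|$ gives $\omega(\rho(x,\cdot),\theta,\delta)\le2\wedge(4\delta/|x-\theta|)$. So $H$ is Lipschitz uniformly in $n$, and the left side of (2.12) is $O(n^{-1}\log n)$. The bound on $\Lambda_n$ follows from Lemma 2.5. The bound on $G_n-\Phi_n$ follows from (3.6) in the same way as (2.14).

For the almost sure claim, let $M=2^i$ and $M<n\le2M$. Put

$$\nu_M=\sum_{j\le2M}\big(1\wedge|M^{1/2}X_j|^{-3}\big).$$

This is a sum of independent r.v.'s in $[0,1]$ with bounded total mean, so $E[\nu_M^4]\le C$. It dominates the number of $j\le 2M$ with $|X_j|\le M^{-1/2}$. Therefore

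$$\zeta_n\le C\nu_M+\Big|M^{-1}\sum_{j\le n}u^{(2)}(X_j)I_{|X_j|>M^{-1/2}}\Big| .$$

By (3.2) and (3.5), $E[\max_{M<n\le2M}\zeta_n^4]\le C$. Hence $\max_{M<n\le 2M}\zeta_n$ exceeds $i^{1/3}$ with probability at most $Ci^{-4/3}$, and the Borel-Cantelli lemma applies. □

For symmetric $2\times2$ matrices put $\langle a,b\rangle=\operatorname{tr}(ab)$ and, with $v_\phi=(\cos\phi,\sin\phi)'$,

$$Q(a,b)=\int_0^{2\pi}(v_\phi'av_\phi)(v_\phi'bv_\phi)\,d\phi=\frac\pi4\big(\operatorname{tr}a\operatorname{tr}b+2\operatorname{tr}(ab)\big).$$

From the definition of $D(\cdot)$,

$$(3.7)\qquad \operatorname{Var}\langle a,D(N)\rangle=2^{-1}f(0)Q(a,a).$$

**LEMMA 3.2.** *Under* (3.1), *$(n/\log n)^{1/2}D_n\overset d\to D(N)$. Almost surely, the sequence $n^{1/2}(2\log n\log\log n)^{-1/2}D_n$ is bounded and has limit set $\{D(x):|x|\le1\}$.*

PROOF. We have $k(x)=|x|^{-1}vv'$, where $v$ is a unit vector orthogonal to $x$. By polar coordinates and (3.1), uniformly in $0<b\le1$,

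$$(3.8)\qquad \operatorname{Var}\big(\langle a,k(X)\rangle I_{|X|>b}\big)=f_n(0)Q(a,a)\log(1/b)+O(1).$$

This is essentially the computation in Lemma 2.4 of Arcones (1998). The summands of $nD_n$ are $O(n^{1/2})$, so the first claim follows from (3.7) and Lindeberg's theorem.

For the second, let $S_n$ be the centered version of $\sum_{j\le n}k(X_j)I_{|X_j|>j^{-1/2}}$. For $M<n\le2M$, the difference $nD_n-S_n$ is within $CM^{1/2}(1+\nu_M)$ of the centered version of

$$\sum_{j\le n}k(X_j)I_{(2M)^{-1/2}<|X_j|\le j^{-1/2}} .$$

These summands are bounded by $CM^{1/2}$, and their total variance is at most $C\sum_{j\le2M}\log(2M/j)\le CM$. By (3.2) and the Borel-Cantelli lemma, as above, $nD_n-S_n=O(n^{1/2}(\log n)^{1/3})$ a.s.

Write $S_n=D(s_n)$ with $s_n\in\mathbb R^3$. Following Finkelstein (1971), adjoin a fourth coordinate $\sum_{j\le n}\pm(\log j)^{1/2}$, with independent random signs. By (3.7) and (3.8), the resulting sum of independent vectors has covariance $n\log n\,(I+o(1))$, and its $j$-th summand is $O(j^{1/2})$. Divide it by $(2n\log n\log\log n)^{1/2}$. By Kolmogorov's law of the iterated logarithm, its projection on each unit vector of a countable dense set has upper limit one a.s. So the sequence is bounded, and its limit set lies in the unit ball of $\mathbb R^4$ and contains the unit sphere. The projection of that sphere on $\mathbb R^3$ is the unit ball. □

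PROOF OF THEOREM 1.2. Put $r_n=(2\log n\log\log n/n)^{1/2}$ for part (a), and $r_n=(\log n/n)^{1/2}$ for part (b). Consider a sequence or subsequence of samples along which $\Lambda_n$ is bounded, $D_n/r_n$ tends to a matrix $D$, and

$$(3.9)\qquad \zeta_n=O((\log n)^{1/3}),\qquad |W_n|+n^{1/2}|\hat\Sigma_n-\Sigma_n|=O((\log\log n)^{1/2}).$$

By (3.3) and (F2), $|\tau_n|\le C(1+|W_n|)$ for large $n$. Subtract (3.3) at $\tau_n$, with $y=0$, from (3.3) at $\tau_n+t$. For $y\in\partial F_n(\tau_n+t)$ we get

$$|y-(V_n+D_n)t|\le C\epsilon(1+\zeta_n)(1+|W_n|)^3(1+|t|)^3=o(r_n)(1+|t|)^3 .$$

So Lemma 2.4 applies with $z(t)=Dt$ and $\eta_n\to0$. With Lemma 3.1, it gives

$$(3.10)\qquad \|G_n^*-G_n-\mathcal LD_n\|_{\mathcal A}=o(r_n).$$

By passing to subsequences, (3.10) still holds if $D_n/r_n$ is only bounded.

In case (a), these conditions hold a.s., by Lemmas 3.1 and 3.2 and the ordinary law of the iterated logarithm. In case (b), the quantities $\Lambda_n$, $D_n/r_n$, $\zeta_n$, $W_n$ and $n^{1/2}(\hat\Sigma_n-\Sigma_n)$ are bounded in probability, so (3.10) holds in probability. Both parts now follow from Lemma 3.2. □

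## 4. Proof of Theorem 1.3

In this section $r_n=(\log n/n)^{1/2}$, and the spatial median of $f$ is $0$. Write $V(p)$ and $\Sigma(p)$ for the matrices attached to a density $p$, and put $\Phi[V,\Sigma]=N(0,V^{-1}\Sigma V^{-1})$.

Suppose that $p_n$ are densities with $\|p_n-f\|_\beta\to0$. Then $\|p_n\|_0$ is bounded, and $p_n\to f$ uniformly and, by Scheffé's theorem, in $L_1$. The population criteria converge, and hence so do the spatial medians. Since $u$ is bounded, and $k$ is the sum of an integrable function and a bounded one, $\Sigma(p_n)\to\Sigma$ and $V(p_n)\to V$. So (3.1) holds after translation, and Section 3 applies to $p_n$.

We also note the following case of Lemma 2.3, in which $m_n$ is quadratic. If $V_n\to V$, $\Sigma_n\to\Sigma$, $\tilde\Sigma_n-\Sigma_n=o(r_n)$, and $B_n\to B$ are symmetric matrices, then

$$(4.1)\qquad r_n^{-1}\big(\Phi[V_n+r_nB_n,\tilde\Sigma_n]-\Phi[V_n,\Sigma_n]\big)\to\mathcal LB\quad\text{in } l_\infty(\mathcal A).$$

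For the lower bound we perturb $f$ along the influence function $k$ of $V$, cut off at the smallest scale that the smoothness class allows. This is the pattern of the efficiency bounds in Wicksell's problem, where the influence function also just fails to be square integrable (Groeneboom and Jongbloed (1995), Golubev and Levit (1998)). We use the following form of the Hájek-Le Cam theorem.

**THEOREM 4.1.** (van der Vaart and Wellner (1996), Theorem 3.11.5) *Let $a$ range over a finite dimensional space with inner product $J$, and let $a^\circ$ be a standard Gaussian vector for $J$. Suppose that, under $P_{n,0}$,*

$$\log(dP_{n,a}/dP_{n,0})=\lambda_n(a)-J(a,a)/2+o_P(1),$$

*where $\lambda_n$ is linear and $\lambda_n(a)\overset d\to N(0,J(a,a))$. Let $\kappa_n(a)\in\mathbb R^m$ satisfy $r_n^{-1}(\kappa_n(a)-\kappa_n(0))\to\dot\kappa(a)$, with $\dot\kappa$ linear. Let $\ell_0\ge0$ be continuous, with convex symmetric sublevel sets. Then, for any estimators $\hat\kappa_n$,*

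$$\sup_{I\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{a\in I}E_{n,a}\big[\ell_0(r_n^{-1}(\hat\kappa_n-\kappa_n(a)))\big]\ge E[\ell_0(\dot\kappa(a^\circ))].$$

PROOF OF PART (A). Let $\chi$ be smooth and radial, with $0\le\chi\le1$, $\chi(x)=0$ for $|x|\le1$, and $\chi(x)=1$ for $|x|\ge2$. Put $b_n=n^{-1/(2+2\beta)}\log n$ and $c_n=1/\log n$. For a symmetric matrix $a$, define

$$w_{n,a}(x)=(n\log n)^{-1/2}\langle a,k(x)\rangle\,\chi(x/b_n)(1-\chi(x/c_n)),\qquad p_{n,a}=\Big(1-\int w_{n,a}\Big)f+w_{n,a}.$$

We have $\int|w_{n,a}|=o(\epsilon)$, and the derivatives of order $i$ of $w_{n,a}$ are $O((n\log n)^{-1/2}b_n^{-1-i})$. Hence

$$\|w_{n,a}\|_\beta\le C(n\log n)^{-1/2}b_n^{-1-\beta}\log n\to0,$$

where the last factor $\log n$ is needed only for $\beta=0$. The support of $w_{n,a}$ shrinks to $0$, where $f$ is positive and continuous. So $p_{n,a}$ is a density for large $n$, and $\|p_{n,a}-f\|_\beta\to0$.

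Write $p_{n,a}=(1+s_{n,a})f$. Then $s_{n,a}$ is linear in $a$, has mean zero under $f$, and tends to zero uniformly. Since $\log(c_n/b_n)\sim(2+2\beta)^{-1}\log n$, polar coordinates give

$$nE_f[s_{n,a}(X)s_{n,b}(X)]\to J(a,b):=\frac{Q(a,b)}{(2+2\beta)f(0)} .$$

By Lindeberg's theorem and the expansion of $\log(1+s)$, the likelihood condition in Theorem 4.1 holds with $\lambda_n(a)=\sum_js_{n,a}(X_j)$.

The function $w_{n,a}$ is even and $u$ is odd, so the spatial median of $p_{n,a}$ is $0$. Thus $\Sigma(p_{n,a})=\Sigma+o(\epsilon)$ and $V(p_{n,a})=V+\int kw_{n,a}+o(\epsilon)$. By polar coordinates again, $r_n^{-1}(V(p_{n,a})-V)\to\dot V(a)$, where

$$\langle b,\dot V(a)\rangle=(2+2\beta)^{-1}Q(a,b)=f(0)J(a,b).$$

Therefore $\operatorname{Var}\langle b,\dot V(a^\circ)\rangle=f(0)^2J(b,b)=(2+2\beta)^{-1}f(0)Q(b,b)$. By (3.7), $\dot V(a^\circ)$ has the law of $(1+\beta)^{-1/2}D(N)$. By Lemma 3.1 and (4.1),

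$$r_n^{-1}(G_{n,p_{n,a}}-G_{n,f})\to\mathcal L\dot V(a).$$

Fix $A_1,\dots,A_m\in\mathcal A$. Apply Theorem 4.1 with $\kappa_n(a)=(G_{n,p_{n,a}}(A_i))_{i\le m}$ and $\ell_0(y)=\ell(\max_i|y_i|)$. For a finite set $I$ and any $\delta>0$, the densities $p_{n,a}$, $a\in I$, eventually lie within $\delta$ of $f$. Hence

$$\mathcal R_\beta(\hat G)\ge E\Big[\ell\Big((1+\beta)^{-1/2}\max_{i\le m}|\mathcal LD(N)(A_i)|\Big)\Big].$$

On the three dimensional space $\{\mathcal LD(x):x\in\mathbb R^3\}$, the norm $\|\cdot\|_{\mathcal A}$ is a supremum over countably many sets. Monotone convergence completes the proof. □

PROOF OF PART (B). By a diagonal argument, $\mathcal R_\beta(\hat G)$ is a subsequential limit of the risks at some densities $p_n$ with $\|p_n-f\|_\beta\to0$. For every such sequence, Section 3 gives $r_n^{-1}\|G_n^*-G_{n,p_n}\|_{\mathcal A}\overset d\to\|\mathcal LD(N)\|_{\mathcal A}$. The claim follows because $\ell$ is bounded and continuous. □

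PROOF OF PART (C). Choose a smooth even function $\tilde k$, with values in the symmetric matrices, such that $\tilde k(x)=k(x)$ for $|x|\ge2$ and $\int(\tilde k-k)P=0$ for every polynomial $P$ of degree at most $\beta$. To construct it, add to $k\chi$ an even polynomial with matrix coefficients, multiplied by a nonnegative radial bump function supported in $B(0,1)$. The odd moments vanish by symmetry. The even ones can be matched because the Gram matrix of the monomials is invertible.

Put $b=n^{-1/(2+2\beta)}$ and $k_b(x)=b^{-1}\tilde k(x/b)$, so that $|\nabla^ik_b(x)|\le C(b+|x|)^{-1-i}$ for $i\le2$. Define

$$\check V_n=n^{-1}\sum_{j=1}^nk_b(X_j-\hat\theta_n),\qquad \check\Sigma_n=n^{-1}\sum_{j=1}^nu(X_j-\hat\theta_n)u(X_j-\hat\theta_n)'.$$

Let $\hat G_n=\Phi[\check V_n,\check\Sigma_n]$, with any convention if $\check V_n$ is singular.

As in part (b), it suffices to find the limit law of the error under densities $p_n$ with $\|p_n-f\|_\beta\to0$. The estimator is translation invariant, so we translate each $p_n$ to have spatial median $0$. By Lemma 3.1, $\hat\theta_n=O_P(\epsilon)$, which is $o_P(b)$ because $\beta>0$. From $|u(X_j-\hat\theta_n)-u(X_j)|\le2|\hat\theta_n|/|X_j|$ we get $\check\Sigma_n=\Sigma(p_n)+O_P(\epsilon)$.

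When $|\hat\theta_n|\le b/2$, Taylor's formula gives

$$\Big|\check V_n-n^{-1}\sum_jk_b(X_j)\Big|\le|\hat\theta_n|\Big|n^{-1}\sum_j\nabla k_b(X_j)\Big|+C|\hat\theta_n|^2n^{-1}\sum_j(b+|X_j|)^{-3}.$$

Since $\nabla k_b$ is odd, $E[\nabla k_b(X)]=O(1)$, as in (3.5). Also $E|\nabla k_b(X)|^2\le Cb^{-2}\le Cn$ and $E[(b+|X|)^{-3}]\le Cb^{-1}\le Cn^{1/2}$. So the right side is $O_P(\epsilon)$. By the moment conditions on $\tilde k$ and a Taylor expansion of $p_n$,

$$E[k_b(X)]-V(p_n)=b\int(\tilde k-k)(y)\,p_n(by)\,dy=O(b^{1+\beta})=O(\epsilon).$$

Finally, $|k_b|\le Cn^{1/2}$, and (3.8) gives

$$\operatorname{Var}\langle a,k_b(X)\rangle=(2+2\beta)^{-1}p_n(0)Q(a,a)\log n+O(1).$$

By Lindeberg's theorem and (3.7), $r_n^{-1}(\check V_n-V(p_n))\overset d\to(1+\beta)^{-1/2}D(N)$. By (4.1) and Lemma 3.1, $r_n^{-1}(\hat G_n-G_{n,p_n})\overset d\to(1+\beta)^{-1/2}\mathcal LD(N)$, as required. □
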